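# A short proof of the decomposition of complete symmetry in multi-way contingency tables via $f$-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okahara and Tahata showed that a multi-way ordinal table is completely symmetric if and only if it satisfies both their $f$-divergence-based Gaussian symmetry model and the second-moment equality model. We prove this theorem in a few lines by comparing the table with its own symmetrization. Together, the two models force one sum of nonnegative terms to vanish, and each term vanishes only if its cell probability equals the symmetrized one. No pairing of cells, induction over permutations, or minimization is needed. The same notation gives direct proofs of the accompanying results on minimum divergence and test statistics. For Pearson's divergence, we also show that the likelihood ratio statistic is partitioned exactly, whereas the Wald statistic is partitioned only asymptotically.

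## 1 Introduction

When one ordinal response is recorded several times on each subject, a natural first question is whether the responses are exchangeable. This is the *complete symmetry* (S) model. Panel and mobility data often reject it, and one then wants to know which feature of the data is responsible. A decomposition theorem helps by expressing the S model as the conjunction of weaker models that can be tested separately.

Caussinus (1965) decomposed symmetry of a square table into quasi-symmetry and marginal homogeneity, and Bhapkar and Darroch (1990) treated multi-way tables. Yamamoto et al. (2007) gave log-linear decompositions for ordinal categories using marginal moments. For square tables, models and decompositions based on $f$-divergence were developed by Kateri and Papaioannou (1997), Kateri and Agresti (2007), and Saigusa et al. (2015). Okahara and Tahata (2024a), hereafter OT, introduced the *$f$-divergence-based Gaussian symmetry* (GS$[f]$) model. Their main structural result, Theorem 2, states that S is the conjunction of GS$[f]$ and the *second-moment equality* (ME$_2$) model.

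OT subtract the model equations at two permuted cells and form a weighted sum of the differences. For a transposition, they fold this sum into pairs of cells and apply monotonicity. An induction on the number of permuted coordinates finishes the proof. The shortest related multi-way proof for general $f$ that we know is in Okahara and Tahata (2024b, Section 3). It concerns first moments only, is written out for three variables, and also treats one transposition at a time.

In this note, we compare each cell with the average over its permutations, so that a single sum handles the whole table. The sign argument applied to that sum is classical. It is the monotonicity of the gradient of a convex function, which underlies the uniqueness of a log-linear distribution with given sufficient statistics (see Darroch and Ratcliff, 1972; Csiszár, 1975). The simplification comes from applying it directly to a table and its symmetrization.

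Section 2 fixes notation, and Section 3 recalls the model. Section 4.1 contains the proof of the main theorem, which uses only the definitions and identity (1). Section 4.2 treats test statistics, Section 5 compares the results with published fits, and Section 6 concludes. Theorems are numbered as in OT, and none of their results is assumed.

## 2 Preliminaries

### 2.1 Notation

Let $T,r\ge2$, and let $\mathcal I_V=\{1,\dots,r\}^T$ be the set of cells. An *array* is a real function on $\mathcal I_V$. Products, quotients, inequalities and functions of arrays are taken cell by cell. We write $\langle a,b\rangle=\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. As in OT, the cell probabilities $\pi=(\pi_i)$ are positive.

Let $D(i)$ be the set of cells obtained by permuting the coordinates of $i$. The *symmetrization* of an array $a$ is
$$
a_i^S=\frac1{|D(i)|}\sum_{j\in D(i)}a_j .
$$
Equivalently, $a^S$ is the average of $a$ over the $T!$ permutations of the coordinates. We call $a$ *symmetric* if $a=a^S$, so the S model is $\pi=\pi^S$. For all arrays $a$ and $b$,
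$$
\langle a^S,b\rangle=\langle a,b^S\rangle, \tag{1}
$$
because each set $D=D(i)$ contributes $|D|^{-1}(\sum_{j\in D}a_j)(\sum_{j\in D}b_j)$ to both sides.

Given scores $u_1<\dots<u_r$, let $g_s$ be the array $i\mapsto u_{i_s}$. The *monomials* are the members of the three families
$$
\{g_s\}_{1\le s\le T},\qquad \{g_s^2\}_{1\le s\le T},\qquad \{g_sg_t\}_{1\le s<t\le T}.
$$
Coordinate permutations act transitively on each family. Hence the symmetrization of a monomial is the average of its family.

### 2.2 Divergence Measures

Let $f$ be differentiable and strictly convex on $(0,\infty)$, with $f(1)=0$ and $f(0)=\lim_{x\downarrow0}f(x)$. Its derivative $F=f'$ is continuous and strictly increasing. For distributions $q$ and $\psi$ with $\psi>0$, the $f$-divergence is
$$
D_f(q\,\|\,\psi)=\langle\psi,f(q/\psi)\rangle .
$$
The Kullback–Leibler (KL) divergence has $F(x)=\log x$, and Pearson's divergence has $F(x)=x-1$.

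OT also assume that $f$ is twice differentiable and *standard*, meaning $F(1)=0$ and $F'(1)=1$. We use these assumptions only for the test statistics.

## 3 The Gaussian Symmetry Model based on $f$-divergence

**Definition 1 (OT).** The GS$[f]$ model holds if
$$
F\!\left(\frac{\pi_i}{\pi_i^S}\right)=\sum_s\alpha_su_{i_s}+\sum_{s,t}\beta_{st}u_{i_s}u_{i_t}+\gamma_i,\qquad i\in\mathcal I_V, \tag{2}
$$
for some real $\alpha_s$, some real $\beta_{st}=\beta_{ts}$, and some symmetric array $\gamma$. For Pearson's divergence, it is called the PGS model.

The normalization $\alpha_T=\beta_{TT}=\beta_{(T-1)T}=0$ in OT does not restrict the model, since the sum of each family of monomials can be absorbed into $\gamma$. Let $\mathcal L$ be the linear span of the monomials and the symmetric arrays. Then Definition 1 reads
$$
\mathrm{GS}[f]\iff F(\pi/\pi^S)\in\mathcal L. \tag{3}
$$

The next theorem motivates the model. It is not used later.

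**Theorem 1.** *Let $\mathcal C$ be the set of distributions that have the same totals over the sets $D(i)$ as $\pi$, and the same first and second score moments. Then $\pi$ satisfies GS$[f]$ if and only if it minimizes $D_f(\,\cdot\,\|\,\pi^S)$ over $\mathcal C$. In that case it is the only minimizer.*

*Proof.* We have $\mathcal C=\{q\ge0:q-\pi\perp\mathcal L\}$. For $q\in\mathcal C$ with $q\ne\pi$, strict convexity gives
$$
D_f(q\,\|\,\pi^S)-D_f(\pi\,\|\,\pi^S)>\langle q-\pi,F(\pi/\pi^S)\rangle .
$$
Under (3), the right side is zero. Conversely, let $\pi$ be a minimizer and let $a\perp\mathcal L$. Then $\pi+\tau a\in\mathcal C$ for small $|\tau|$, and differentiation at $\tau=0$ gives $\langle a,F(\pi/\pi^S)\rangle=0$. Hence $F(\pi/\pi^S)\in\mathcal L$. ∎

## 4 Decomposition of Complete Symmetry

### 4.1 Component Models and the Main Theorem

Under $\pi$, let $\mu_s$ and $\sigma_s^2>0$ be the mean and variance of $g_s$. For $s\neq t$, let $\rho_{st}$ be the correlation of $g_s$ and $g_t$. The ME, VE and CE models state, respectively, that the means, the variances and the correlations are all equal. The ME$_2$ model is the conjunction of these three.

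**Theorem 2.** *The S model is equivalent to the conjunction of the GS$[f]$ and ME$_2$ models.*

*Proof.* The monomials have expectations $\mu_s$, $\sigma_s^2+\mu_s^2$ and $\rho_{st}\sigma_s\sigma_t+\mu_s\mu_t$. So ME$_2$ says that expectations are constant within each family, that is, $\langle\pi,m\rangle=\langle\pi,m^S\rangle$ for every monomial $m$. For symmetric $m$ this equation is automatic. By (1) and linearity,
$$
\mathrm{ME}_2\iff\langle\pi-\pi^S,m\rangle=0\quad\text{for all }m\in\mathcal L. \tag{4}
$$

If $\pi=\pi^S$, the conditions in (3) and (4) both hold, since $\mathcal L$ contains the constants. Conversely, if both hold, take $m=F(\pi/\pi^S)-F(1)\in\mathcal L$ in (4):
$$
\sum_i\bigl(\pi_i-\pi_i^S\bigr)\left\{F\!\left(\frac{\pi_i}{\pi_i^S}\right)-F(1)\right\}=0. \tag{5}
$$
Since $F$ is strictly increasing, each summand is positive unless $\pi_i=\pi_i^S$. Hence $\pi=\pi^S$. ∎

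**Corollary 1.** *The S model is equivalent to the conjunction of the GS$[f]$, ME, VE and CE models.*

**Remark 1.** For $F=\log$, the sum in (5) is the symmetric divergence of Jeffreys (1946) between $\pi$ and $\pi^S$. In general, the proof needs only that $F(x)-F(1)$ has the sign of $x-1$.

**Remark 2.** The second paragraph of the proof applies to any linear space $\mathcal L$ containing the symmetric arrays, with (3) and (4) defining the two component models.

- Keeping only the family $\{g_s\}$ gives the decomposition of Okahara and Tahata (2024b).
- Keeping $\{g_s\}$ and $\{g_s^2\}$ decomposes S into ME, VE and the ELS$[f]$ model of OT.
- Using the indicators of the events $\{i_s=k\}$ gives quasi-symmetry and marginal homogeneity.

### 4.2 Partition of Test Statistics

From now on, $f$ is twice differentiable and standard. Let $p$ be the array of proportions in a multinomial sample of size $n$ from $\pi$. Put
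$$
\mathcal L_0=\{w\in\mathcal L:w^S=0\}=\{m-m^S:m\in\mathcal L\}.
$$
This space is spanned by the differences of monomials from the same family. By (1) and (4), ME$_2$ is the condition $\pi\perp\mathcal L_0$.

Let the columns of $U$ be a basis of $\mathcal L^\perp$, and let the rows of $M$ be a basis of $\mathcal L_0$. Define
$$
h_1(p)=U^\top F(p/p^S),\qquad h_2(p)=Mp,\qquad h_3=(h_1^\top,h_2^\top)^\top .
$$
Let $H_k$ be the Jacobian of $h_k$, and let $\Sigma(p)=\operatorname{diag}(p)-pp^\top$. The Wald statistics of OT for GS$[f]$, ME$_2$ and S are, respectively,
$$
W_k=n\,h_k^\top(H_k\Sigma H_k^\top)^{-1}h_k,\qquad k=1,2,3,
$$
with every factor evaluated at $p$. They do not depend on the chosen bases.

**Theorem 3.** *If the S model holds and $f''$ is continuous at $1$, then*
$$
W_3=W_1+W_2+o_p(1).
$$
*For the KL divergence, the remainder is zero whenever $p>0$. For Pearson's divergence, it can be nonzero.*

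OT state their Theorem 3 without a remainder. The last assertion shows that, for general $f$, their equality must be read asymptotically. The continuity assumption, which OT do not state, ensures that the estimated covariance matrix is consistent.

For a model $\mathcal M$, regarded as a set of positive distributions, the likelihood ratio statistic is
$$
G^2(\mathcal M)=2n\inf_{q\in\mathcal M}\langle p,\log(p/q)\rangle ,
$$
where empty cells contribute zero.

**Theorem 4.** *(a) For every observed table,*
$$
G^2(\mathrm S)=G^2(\mathrm{PGS})+G^2(\mathrm{ME}_2).
$$
*(b) If the S model holds, then*
$$
G^2(\mathrm S)=G^2(\mathrm{GS}[f])+G^2(\mathrm{ME}_2)+o_p(1).
$$

Part (b) is Theorem 4 of OT, who derive it from the Wald partition and the asymptotic equivalence of Wald and likelihood ratio tests. We derive it from (a), using the idea of Chernoff (1954) that a model may be replaced by one tangent to it.

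Part (a) rests on the duality used in empirical likelihood (Owen, 2001; for marginal homogeneity, compare Madansky, 1963). The observation here is that the problem dual to fitting ME$_2$ is that of fitting PGS. Tahata and Matsuda (2023) obtained an exact partition for the diagonals-parameter model, whose estimates have closed forms. Theorems 3 and 4 are proved in the Appendix.

## 5 Comparison with Published Analyses

For their election panel, OT report $G^2(\mathrm S)=45.3$, $G^2(\mathrm{PGS})=13.7$ and $G^2(\mathrm{ME}_2)=31.6$. These values add up, as Theorem 4(a) requires, although the table has empty cells and the S model is rejected. For the KL and Hellinger models, the corresponding sums are $47.1$ and $47.6$.

Okahara and Tahata (2024b, Section 5.1) noticed the equality $69.00=24.19+44.81$ for their first-moment Pearsonian model in one data set. The proof of Theorem 4(a) applies to every space $\mathcal L$ in Remark 2, so it explains that equality too.

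## 6 Conclusion

The GS$[f]$ model places $F(\pi/\pi^S)-F(1)$ in a linear space, and the ME$_2$ model places $\pi-\pi^S$ in its orthogonal complement. These two arrays have the same sign in every cell, so they can be orthogonal only if both vanish. This proves the decomposition for all table sizes, scores and divergences considered by OT, and it applies unchanged to other linear moment constraints.

## Appendix: Proofs for Section 4.2

We use repeatedly that $(\gamma a)^S=\gamma a^S$ when $\gamma$ is symmetric.

### Proof of Theorem 3

Let $p>0$ and $x=p/p^S$. For any array $b$, the derivative of $F(p/p^S)$ in the direction $pb$ is $xF'(x)\{b-(xb)^S\}$. It vanishes for constant $b$, so $H_1p=0$. Therefore
$$
H_1\Sigma b=H_1\operatorname{diag}(p)\,b=U^\top\bigl[xF'(x)\{b-(xb)^S\}\bigr]. \tag{6}
$$

Suppose that $xF'(x)=1$ in every cell. Since $U^\top$ annihilates symmetric arrays, (6) gives $H_1\Sigma=H_1\operatorname{diag}(p)=U^\top$. As $U^\top M^\top=0$, we obtain
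$$
H_3\Sigma H_3^\top=\begin{pmatrix}U^\top\operatorname{diag}(p)^{-1}U&0\\0&M\Sigma M^\top\end{pmatrix}. \tag{7}
$$
This matrix is positive definite, because $\mathcal L_0$ contains no nonzero constant.

For the KL divergence, $xF'(x)=1$ always holds, so the partition is exact. For general $f$, (7) holds at the symmetric distribution $\pi$, where $x=1$. By continuity, the inverse of the estimated covariance matrix converges in probability to the inverse of (7) at $\pi$. Also $h_3(\pi)=0$, so $\sqrt n\,h_3(p)=O_p(1)$. The asymptotic partition follows.

For the last assertion, take $F(x)=x-1$, $T=r=3$ and scores $(-1,0,1)$. Put
$$
d=g_1-g_2+g_2^2-g_3^2\in\mathcal L_0 .
$$
Each monomial and each symmetric array is fixed by some transposition. Hence every member of $\mathcal L$ has equal sums over the even and the odd permutations of the cell with scores $(-1,0,1)$. For $d^2$, these sums are $14$ and $2$. Thus $U^\top d^2\ne0$.

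Let $p=(1+\tau d)/27$ with $\tau>0$ small. Then $x=1+\tau d$, so $h_1(p)=0$ and $W_1=0$. Since $Mp=\tau Md/27$ and $M\Sigma M^\top=MM^\top/27+O(\tau)$, the array
$$
b=M^\top(M\Sigma M^\top)^{-1}Mp\in\mathcal L_0
$$
equals $\tau d+O(\tau^2)$. Now $b-(xb)^S\in\mathcal L$ and $(xb)^S=\tau(db)^S=O(\tau^2)$. By (6),
$$
z:=H_1\Sigma b=\tau^2U^\top d^2+O(\tau^3)\ne0 .
$$
The matrix $H_3\Sigma H_3^\top$ is positive definite for small $\tau$. Block inversion gives $W_3-W_2=n\,z^\top K^{-1}z>0$, where $K$ is the Schur complement of its block $M\Sigma M^\top$. For rational $\tau$ and suitable $n$, this $p$ is observed with positive probability under the S model. ∎

### Proof of Theorem 4

Put
$$
\mathcal Y_f=\{y>-1:\ y^S=0,\ F(1+y)\in\mathcal L\},\qquad
\varphi(y)=\langle p,\log(1+y)\rangle,\qquad
\Lambda_f=\sup_{\mathcal Y_f}\varphi .
$$
Every $y\in\mathcal Y_f$ satisfies $0<1+y\le T!$. The GS$[f]$ distributions are exactly the products $\psi(1+y)$, where $\psi$ is a positive symmetric distribution and $y\in\mathcal Y_f$. The two factors vary independently, so
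$$
G^2(\mathrm S)-G^2(\mathrm{GS}[f])=2n\Lambda_f. \tag{8}
$$
For Pearson's divergence we write $\Lambda_P$ and $\mathcal Y_P=\{w\in\mathcal L_0:w>-1\}$.

**(a)** By (8), we must show that $G^2(\mathrm{ME}_2)=2n\Lambda_P$. If $q$ satisfies ME$_2$ and $w\in\mathcal Y_P$, then $q(1+w)$ is a distribution. Nonnegativity of the KL divergence gives
$$
\langle p,\log(p/q)\rangle\ge\varphi(w). \tag{9}
$$

Suppose first that $p>0$. The set $\mathcal Y_P$ is bounded and open in $\mathcal L_0$, and $\varphi$ tends to $-\infty$ at its boundary. So $\varphi$ has a maximizer $w$, and stationarity says that $q=p/(1+w)$ is orthogonal to $\mathcal L_0$. In particular, $\langle q,1\rangle=\langle q,1+w\rangle=1$. Thus $q$ is an ME$_2$ distribution, and it gives equality in (9).

If $p$ has empty cells, choose positive distributions $p_k\to p$, and let $(w_k,q_k)$ be the pair just constructed for $p_k$. Then
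$$
\langle p,\log(p/q_k)\rangle=\langle p,\log(p/p_k)\rangle+\varphi(w_k)\le o(1)+\Lambda_P .
$$
Together with (9), this proves (a).

**(b)** Let $\varepsilon=\|p-p^S\|$. Under the S model, $\varepsilon\le\|p-\pi\|=O_p(n^{-1/2})$. By (a) and (8), it suffices to prove the deterministic estimate
$$
\Lambda_f-\Lambda_P=o(\varepsilon^2)\qquad\text{as }p\to\pi. \tag{10}
$$

First, both suprema may be restricted to $\|y\|=O(\varepsilon)$. For $y$ in either set, Taylor's theorem gives $\log(1+y)\le y-cy^2$ with $c=1/\{2(T!)^2\}$. Also $\langle p^S,y\rangle=0$ by (1). Hence
$$
\varphi(y)\le\varepsilon\|y\|-c\,(\min_ip_i)\|y\|^2 ,
$$
while both sets contain $0$ and $\varphi(0)=0$.

Second, each small member $y$ of either set lies within $o(\|y\|)$ of the other set.

- For small $y\in\mathcal Y_f$, put $w=F(1+y)-\{F(1+y)\}^S\in\mathcal L_0$. Since $F(1+y)=y+o(\|y\|)$ and $y^S=0$, we have $w=y+o(\|y\|)$. In particular, $w\in\mathcal Y_P$.
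- For small $w\in\mathcal Y_P$, apply the intermediate value theorem on each set $D(i)$. It gives a symmetric $\gamma$ with $|\gamma|\le\max_i|w_i|$ such that $y=F^{-1}(w+\gamma)-1$ satisfies $y^S=0$. Then $y\in\mathcal Y_f$ and $y=w+\gamma+o(\|w\|)$. Symmetrizing gives $\gamma=o(\|w\|)$, so $y=w+o(\|w\|)$.

Finally, if $\|y\|=O(\varepsilon)$ and $a^S=0$, the derivative of $\varphi$ at $y$ in the direction $a$ is
$$
\left\langle\frac p{1+y}-p^S,\ a\right\rangle=O(\varepsilon)\,\|a\| .
$$
Moving a distance $o(\varepsilon)$ from one set to the other therefore changes $\varphi$ by $o(\varepsilon^2)$, uniformly over the restricted ranges. This proves (10). ∎
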